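# RESOLVENTS OF MIXED VECTOR VARIATIONAL INEQUALITIES: EXISTENCE AND AUTOMATIC HÖLDER REGULARITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask when a monotone mixed vector variational inequality in a Hilbert space has an everywhere defined resolvent, the regularizing term being any coercive vector-valued bilinear form $\Theta$. We give a necessary and sufficient condition. For the usual form, and for every form when the constraint set is bounded and is not a product, the condition forces all scalarizations to define proportional monotone operators. For symmetric $\Theta$ on $\mathbb R^n$ we prove a dichotomy. If the scalarizations of $\Theta$ have a common principal axis, the proximal iteration can converge arbitrarily slowly. If they have none, the mere existence of the resolvent makes the constraint set affine and gives every solvable problem a Hölder error bound and a polynomial rate of convergence. We characterize the critical exponent of this error bound. The main tool is a regularity theorem for mappings that are monotone for several inner products at once.

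**Key Words and Phrases:** mixed vector variational inequality, resolvent, monotone mapping, Hölder error bound, quasisymmetric mapping.

**2020 Mathematics Subject Classification:** 47H05, 47H09, 49J40, 30C65.

## 1. Introduction

Let $H$ be a real Hilbert space and let $K\subseteq H$ be nonempty, closed and convex. Let $Y\ne\{0\}$ be a real Hausdorff topological vector space, let $C\subseteq Y$ be a closed, convex and pointed cone, and fix $e\in\operatorname{int}C$. Write $L(H,Y)$ for the space of continuous linear mappings. Given $A:K\to L(H,Y)$ and $\psi:K\times K\to Y$, put
$$F(x,y)=\langle Ax,y-x\rangle+\psi(y,x)-\psi(x,x).$$
The *mixed vector variational inequality problem* (in short, MVVIP) asks for $x\in K$ with
$$F(x,y)\in C,\quad\forall y\in K.\tag{1.1}$$
We denote its solution set by $\Gamma$.

Vector variational inequalities go back to Giannessi [9]. In the scalar monotone case, resolvents always exist [14, 4]. Shan and Huang [17] brought resolvents to vector equilibrium problems. Djafari-Rouhani, Kazmi and Farid [8] based a scheme for systems of split MVVIPs on the auxiliary problem
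$$F(x,y)+\frac er\langle y-x,x-z\rangle\in C,\quad\forall y\in K.\tag{1.2}$$
They derive its solvability, for compact $K$, from a quasiconvexity assumption imposed for every $z\in H$. It is not apparent which problems meet this assumption.

Problem (1.1) is vector-valued, yet (1.2) regularizes it only in the direction $e$. We therefore allow a continuous bilinear mapping $\Theta:H\times H\to Y$ with coercive scalarizations, and define
$$T_r(z)=\Big\{x\in K: F(x,y)+\frac1r\Theta(x-z,y-x)\in C,\ \forall y\in K\Big\}.\tag{1.3}$$
We say that the MVVIP *has a resolvent* if, for some $r>0$, these sets are nonempty for all $z\in H$. Our question is the following.

*Which problems have a resolvent, and what does having one force upon the problem?*

When $\Theta(u,h)=\langle u,h\rangle e$, (1.3) reduces to (1.2). When $H=H_1\times\dots\times H_m$ and $\Theta(u,h)=\sum_j\langle u_j,h_j\rangle e_j$ with $e_j\in\operatorname{int}C$, the scalarizations of $\Theta$ weight the blocks differently, as in Rosen's treatment of concave games [16]. When $Y=\mathbb R^m$ and $C=\mathbb R^m_+$, a symmetric $\Theta$ is a list of $m$ unrelated inner products.

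Section 3 gives the existence criterion for monotone problems. It shows that (1.2) is solvable for every $z$ only if all scalarizations of (1.1) define the same operator. On a ball or a simplex, no choice of $\Theta$ allows more than proportional operators.

Section 4 treats symmetric $\Theta$ on $\mathbb R^n$. A problem with a resolvent then gives an operator that is monotone for a whole family of inner products. We prove that all mappings with this property are locally Hölder continuous on open sets exactly when the family has no common principal axis. The critical exponent is the least degree of a nonzero homogeneous mapping of the same kind. Applied to the inverse operator, this gives the error bound and the rate.

The closest earlier result is due to Kovalev [11] (see also [12]). He proved that nonconstant $\delta$-monotone mappings in dimension at least two are locally Hölder continuous and quasisymmetric. In our terms, $\delta$-monotonicity is monotonicity for a full ball of inner products. Theorem 4.1 shows that in $\mathbb R^n$ three generic inner products suffice. It also determines exactly which compact families force Hölder continuity, and which force weak quasisymmetry. Unlike Kovalev's theorem, it is finite-dimensional.

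Borwein, Li and Tam [6] derived rates from Hölder error bounds, which they verified for semi-algebraic data. We need no assumption of that kind. Higher integrability of gradients confined to certain convex cones without rank-one matrices is studied in [2, 10], and our condition on principal axes is a condition of this type. Section 3 uses the matrix weighted averages of [7], and its linear ancestor is Kruskal's theorem on least squares [13].

## 2. Preliminaries

Let $\Sigma$ be the set of continuous linear functionals $\xi$ on $Y$ with $\xi\ge0$ on $C$ and $\xi(e)=1$. Since $C$ is closed and has interior points, the separation theorem gives
$$v\in C\iff \xi(v)\ge0,\quad\forall\xi\in\Sigma.\tag{2.1}$$
As $C$ is pointed, $\Sigma$ separates the points of $Y$. It is weak* compact by the Alaoglu theorem.

A bounded linear operator $Q$ on $H$ is *coercive* if $\langle Qu,u\rangle\ge m\|u\|^2$ for some $m>0$ and all $u$. We write $N_K$ for the normal cone and $B(x,t)$ for a closed ball. The following facts on monotone operators are standard [3, 15].

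* **(M1)** If $G$ is maximal monotone, then $(I+rG)^{-1}$ is firmly nonexpansive on $H$, and $\overline{\operatorname{dom}G}$ and $G^{-1}0$ are closed and convex. If $Q$ is coercive, then for each $z$ there is exactly one $x$ with $Q(z-x)\in rGx$.
* **(M2)** In $\mathbb R^n$, a monotone mapping on an open set is locally bounded. The domain of a maximal monotone operator contains the relative interior of its closure.
* **(M3)** A continuous monotone mapping on an open set coincides there with each of its monotone extensions.

**Definition 2.1.** Let $\mathcal Q$ be a family of coercive operators.

(i) A possibly multivalued mapping $M$ is *$\mathcal Q$-monotone* if $QM$ is monotone for every $Q\in\mathcal Q$.

(ii) A closed convex set $D$ is *$\mathcal Q$-convex* if
$$(Q_1^*+Q_2^*)^{-1}(Q_1^*x+Q_2^*y)\in D,\quad\forall x,y\in D,\ \forall Q_1,Q_2\in\mathcal Q.$$

**Lemma 2.1.** [18] *Let $f:K\times K\to\mathbb R$ satisfy $f(x,x)=0$ and $f(x,y)+f(y,x)\le0$. Suppose that $f(x,\cdot)$ is convex and lower semicontinuous, and that $f(\cdot,y)$ is upper semicontinuous on segments. Put*
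$$Gx=\{p\in H: f(x,y)\ge\langle p,y-x\rangle,\ \forall y\in K\}$$
*for $x\in K$, and $Gx=\emptyset$ otherwise. Then $G$ is maximal monotone.*

Moreover, $\overline{\operatorname{dom}G}=K$. Indeed, for $z\in K$ and $x_r=(I+rG)^{-1}z$ we have
$$\|z-x_r\|^2\le rf(x_r,z)\le -rf(z,x_r)\le rc(1+\|z-x_r\|),$$
because $f(z,\cdot)$ has a continuous affine minorant. Thus $x_r\to z$ as $r\to0$.

**Lemma 2.2.** [5] *Let $P$ be a closed, convex and pointed cone in a Banach space. Let $U$ be a bounded linear operator with $UP\subseteq P$ that maps bounded subsets of $P$ to relatively compact sets. Put*
$$\rho=\lim_{k\to\infty}\big(\sup\{\|U^kg\|:g\in P,\ \|g\|\le1\}\big)^{1/k}.$$
*If $\rho>0$, then $Ug=\rho g$ for some nonzero $g\in P$.*

**Lemma 2.3.** [6, Section 3] *Let $\{x^k\}$ be Fejér monotone with respect to a nonempty closed convex set $\Gamma$, and let $d_k=\operatorname{dist}(x^k,\Gamma)$. If $d_{k+1}^2\le d_k^2-\delta d_k^{2\theta}$ for all $k$, where $\delta>0$ and $\theta>1$, then $\|x^k-\bar x\|=O(k^{-1/(2\theta-2)})$ for some $\bar x\in\Gamma$.*

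## 3. Existence of the resolvent

The following assumption is in force whenever an MVVIP is considered.

**Assumption 3.1.** For every $\xi\in\Sigma$:

1. the bifunction $\xi\circ F$ satisfies the hypotheses of Lemma 2.1;
2. the operator $Q_\xi$ defined by $\xi\Theta(u,h)=\langle Q_\xi u,h\rangle$ is coercive.

We write $G_\xi$ for the operator that Lemma 2.1 associates with $\xi\circ F$, and we put $\mathcal Q=\{Q_\xi:\xi\in\Sigma\}$.

**Remark 3.1.** Condition 1 holds in the setting of [8], where $A$ is $C$-monotone, $\psi$ is $C$-skew symmetric and $C$-convex in its first variable, and both are continuous. We assume neither compactness nor quasiconvexity, and $\Theta$ need not be symmetric in this section.

**Lemma 3.1.** *Let $\mathcal Q$ be any family of coercive operators. Let $M$ be $\mathcal Q$-monotone, with $QM$ maximal monotone for some $Q\in\mathcal Q$. Then $\overline{\operatorname{dom}M}$ and $M^{-1}0$ are $\mathcal Q$-convex.*

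*Proof.* Both sets are closed and convex by (M1). Let $v_1\in Mx$, $v_2\in My$ and $w=(Q_1^*+Q_2^*)^{-1}(Q_1^*x+Q_2^*y)$. By (M1), for each $r>0$ there is $u$ with $d:=w-u\in rMu$. Monotonicity gives
$$\langle Q_1(d-rv_1),u-x\rangle\ge0,\qquad\langle Q_2(d-rv_2),u-y\rangle\ge0.$$
Since $Q_1^*(u-x)+Q_2^*(u-y)=-(Q_1^*+Q_2^*)d$, addition yields
$$\langle(Q_1+Q_2)d,d\rangle\le r\big(\langle Q_1v_1,x-u\rangle+\langle Q_2v_2,y-u\rangle\big).$$
If $v_1=v_2=0$, then $d=0$ and $0\in Mw$. In general the right side is at most $rc(1+\|d\|)$, with $c$ independent of $r$. Hence $d\to0$ as $r\to0$, and $w\in\overline{\operatorname{dom}M}$. This extends to $x,y\in\overline{\operatorname{dom}M}$ by continuity. ∎

**Theorem 3.1.** *The following are equivalent:*

(a) *the MVVIP has a resolvent;*

(b) *$T_r(z)\neq\emptyset$ for all $r>0$ and $z\in H$;*

(c) *the operator $M=Q_\xi^{-1}G_\xi$ does not depend on $\xi\in\Sigma$.*

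*In this case $T_r=(I+rM)^{-1}$ and $\operatorname{Fix}(T_r)=\Gamma=M^{-1}0$, and both $K$ and $\Gamma$ are $\mathcal Q$-convex. If $\psi=0$, the conditions are also equivalent to:*

(d) *$K$ is $\mathcal Q$-convex, and there is $a:K\to H$ with $\langle Ax,h\rangle=\Theta(a(x),h)$ for all $x\in K$ and $h\in K-K$.*

*Proof.* Put $M_\xi=Q_\xi^{-1}G_\xi$. By (M1), $(I+rM_\xi)^{-1}$ is single-valued and defined on $H$. By (2.1), $x\in T_r(z)$ if and only if $x=(I+rM_\xi)^{-1}z$ for every $\xi$. Each of these mappings determines its operator $M_\xi$, so (a), (b) and (c) are equivalent. Also $\Gamma=\bigcap_\xi G_\xi^{-1}0=M^{-1}0$ and $K=\overline{\operatorname{dom}M}$, and Lemma 3.1 applies.

Let $\psi=0$. Then $G_\xi x=A_\xi x+N_K(x)$, where $A_\xi x\in H$ represents $\xi\circ Ax$.

Assume (c). Fix $\eta\in\Sigma$ and put $a(x)=Q_\eta^{-1}A_\eta x$. The set $Mx$ is a translate of each of the closed convex cones $Q_\xi^{-1}N_K(x)$. Hence these cones coincide, and any two of the translating vectors differ by an element of their lineality space. Thus
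$$Q_\xi a(x)-A_\xi x\in N_K(x)\cap-N_K(x)=(K-K)^\perp,$$
which gives (d).

Assume (d). Then $M_\xi=a+Q_\xi^{-1}N_K$. For $x,y\in K$ we have $x+(Q_\xi^*+Q_\eta^*)^{-1}Q_\xi^*(y-x)\in K$, and therefore
$$Q_\xi(Q_\xi+Q_\eta)^{-1}N_K(x)\subseteq N_K(x).$$
Given $z$, choose $u$ with $(Q_\xi+Q_\eta)(z-u)\in N_K(u)$. Then $Q_\xi(z-u)\in N_K(u)$, and by symmetry $Q_\eta(z-u)\in N_K(u)$. So $Q_\xi^{-1}N_K$ and $Q_\eta^{-1}N_K$ have the same resolvent, and (c) follows. ∎

We call $K$ *indecomposable* if it is not affinely isomorphic to a product of two convex sets, each having more than one point. Balls and simplices are indecomposable.

**Theorem 3.2.** *Suppose that the MVVIP has a resolvent. Assume either that $\Theta(u,h)=\langle u,h\rangle e$, or that $K$ is bounded and indecomposable. Then the operators $G_\xi$ are positive multiples of one another, and they are equal in the first case. If $\psi=0$, then all the vectors $\langle Ax,y-x\rangle$, $x,y\in K$, lie on one line through the origin of $Y$.*

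*Proof.* In the first case $Q_\xi=I$, and Theorem 3.1 gives the result.

In the second case we use an extreme point argument familiar from the structure theory of Alfsen and Effros [1]. We may assume that $0\in K\ne\{0\}$. Put $E=\operatorname{span}K$, and let $\mathcal M$ be the set of linear mappings $S:E\to E$ with
$$y+S(x-y)\in K,\quad\forall x,y\in K.$$
This set is convex and contains $0$ and $I$. It is closed under products and under $S\mapsto I-S$. Since $SK\subseteq K$ and $K$ is weakly compact, $\mathcal M$ is compact for pointwise weak convergence.

The identity $S=\frac12S^2+\frac12\big(I-(I-S)^2\big)$ shows that every extreme point $S$ of $\mathcal M$ is idempotent. For such $S$, the mapping $x\mapsto(Sx,x-Sx)$ is an affine bijection of $K$ onto $SK\times(I-S)K$. Hence $S=0$ or $S=I$. By the Krein–Milman theorem, $\mathcal M=\{tI:0\le t\le1\}$.

Fix $\eta\in\Sigma$. As $K$ is $\mathcal Q$-convex, the restriction of $(Q_\xi^*+Q_\eta^*)^{-1}Q_\xi^*$ to $E$ belongs to $\mathcal M$. Together with coercivity, this gives $Q_\xi^*=\lambda_\xi Q_\eta^*$ on $E$ for some $\lambda_\xi>0$. So $Q_\xi-\lambda_\xi Q_\eta$ takes values in $E^\perp$. Since $G_\xi x+E^\perp=G_\xi x$,
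$$G_\xi x=Q_\xi Mx+E^\perp=\lambda_\xi Q_\eta Mx+E^\perp=\lambda_\xi G_\eta x.$$
Finally, $\xi\Theta(u,h)=\lambda_\xi\,\eta\Theta(u,h)$ for $u\in H$, $h\in E$ and all $\xi$. As $\Sigma$ separates points, $\Theta(H\times E)$ lies on a line. The last assertion now follows from (d). ∎

**Remark 3.2.** Whenever the resolvents of [8] are everywhere defined, they are therefore the resolvents of a single scalar problem, and that problem has the same solutions as (1.1). Other forms $\Theta$ do admit problems whose values are not confined to a line. By (d), one may take any $\mathcal Q$-convex $K$ and any continuous $\mathcal Q$-monotone $a$, and put $\langle Ax,h\rangle=\Theta(a(x),h)$.

## 4. Main results

From now on $H=\mathbb R^n$. For a mapping $g$ we write
$$\omega_g(x,t)=\sup\{\|g(y)-g(x)\|:y\in B(x,t)\}.$$

**Theorem 4.1.** *Let $\mathcal Q$ be a compact set of symmetric positive definite matrices containing $I$. Below, $g:\Omega\to\mathbb R^n$ ranges over all single-valued $\mathcal Q$-monotone mappings on open sets $\Omega\subseteq\mathbb R^n$.*

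(i) *Every $g$ is continuous if and only if $\mathcal Q$ has no common eigenvector.*

(ii) *Suppose that $\mathcal Q$ has no common eigenvector. Among the positive degrees of nonzero, positively homogeneous, $\mathcal Q$-monotone self-mappings of $\mathbb R^n$ there is a least one, $\gamma_*$, and $\gamma_*<1$. For each $\gamma\in(0,\gamma_*)$ there is $c=c(\mathcal Q,\gamma)$ such that every $g$ satisfies*
$$\omega_g(x,t)\le c\,(t/s)^\gamma\,\omega_g(x,s)\quad\text{whenever }0<t\le s,\ B(x,s)\subseteq\Omega.\tag{4.1}$$
*This fails for every $\gamma>\gamma_*$.*

(iii) *There is $\kappa$ such that every $g$ satisfies*
$$\|g(a)-g(x)\|\le\kappa\|g(b)-g(x)\|\quad\text{whenever }\|a-x\|\le\|b-x\|,\ B(x,2\|b-x\|)\subseteq\Omega\tag{4.2}$$
*if and only if $n\ge2$ and $\mathcal Q$ has no common invariant subspace other than $\{0\}$ and $\mathbb R^n$.*

*Proof.* If $w$ is a common eigenvector, then $x\mapsto\operatorname{sign}(\langle x,w\rangle)\,w$ is $\mathcal Q$-monotone and discontinuous. The orthogonal projection onto a nontrivial proper invariant subspace is $\mathcal Q$-monotone and violates (4.2). So does $x\mapsto\max\{x,0\}$ when $n=1$. This proves the necessity in (i) and (iii).

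In the rest of the proof $\mathcal Q$ has no common eigenvector, so that $n\ge2$. Put $\Lambda_Q=(I+Q)^{-1}$. We proceed in four claims.

**Claim 4.1.** *Let $D$ be closed and convex, and let $O$ be an open set meeting $D$. Suppose that for each $x\in D\cap O$ and $Q\in\mathcal Q$,*
$$x+\Lambda_Q(y-x)\in D\quad\text{for all }y\in D\text{ near }x.\tag{4.3}$$
*Then $E=\operatorname{span}(D-D)$ is invariant under $\mathcal Q$, and $O$ contains no relative boundary point of $D$. In particular, if $O=\mathbb R^n$, then $D$ is an affine subspace.*

*Proof.* The vectors $y-x$ in (4.3) span $E$. Hence $\Lambda_QE\subseteq E$, and so $QE\subseteq E$.

Suppose that $O$ meets the relative boundary. Locally this boundary is the graph of a convex function, which is differentiable on a dense set. So $O$ contains a point $x$ with $N_D(x)\cap E=\mathbb R_+p$ for some $p\neq0$. By (4.3),
$$\langle\Lambda_Qp,y-x\rangle=\langle p,\Lambda_Q(y-x)\rangle\le0$$
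for all $y\in D$ near $x$. Thus $\Lambda_Qp\in N_D(x)\cap E=\mathbb R_+p$ for every $Q$. This makes $p$ a common eigenvector, a contradiction.

**Claim 4.2.** *There are $c_0,\gamma_0>0$ such that every bounded $\mathcal Q$-monotone mapping $g$ on a ball $B(x,s)$ satisfies $\omega_g(x,t)\le c_0(t/s)^{\gamma_0}\omega_g(x,s)$ for $0<t\le s$.*

*Proof.* For a compact convex set $D\ni0$, let $h_D$ be its support function and let $m(D)$ be the average of $h_D$ over the unit sphere. There is $c_n>0$ with
$$c_n\max_{v\in D}\|v\|\le m(D)\le\max_{v\in D}\|v\|.\tag{4.4}$$
Put $D^Q=\Lambda_QD+(I-\Lambda_Q)D$, a convex set containing $D$. If $m(D)=1$, then $D$ is not an affine subspace. By Claim 4.1, $D^Q\ne D$ for some $Q$, and so $\max_Qm(D^Q)>1$. This maximum is continuous in the Hausdorff metric, and the sets $D\ni 0$ with $m(D)=1$ form a compact family by Blaschke's theorem. By scaling, there is $\delta>0$ such that
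$$\max_{Q\in\mathcal Q}m(D^Q)\ge(1+\delta)\,m(D)\quad\text{for all compact convex }D\ni0.\tag{4.5}$$

We may assume that $x=0$ and $g(0)=0$. Write $\omega(t)=\omega_g(0,t)$ and $D_t=\overline{\operatorname{conv}}\,g(B(0,t))$. Fix $Q\in\mathcal Q$ and a unit vector $p$, and set $u=s\Lambda_Qp$. Then $u\in B(0,s)$ and $Qu=s(I-\Lambda_Q)p$. For $y,y'\in B(0,t)$, the monotonicity of $g$ and of $Qg$ gives
$$\langle g(y),u\rangle\le\langle g(u),u\rangle+2t\,\omega(s),\qquad
\langle g(y'),Qu\rangle\le\langle g(u),Qu\rangle+2t\|Q\|\,\omega(s).$$
Add these inequalities and divide by $s$. Since $u+Qu=sp$, we obtain
$$\langle\Lambda_Qg(y)+(I-\Lambda_Q)g(y'),p\rangle\le h_{D_s}(p)+2(1+\|Q\|)\frac ts\,\omega(s).$$
Take the supremum over $y,y'$ and then average over $p$. By (4.4) and (4.5),
$$(1+\delta)\,m(D_t)\le\Big(1+c_1\frac ts\Big)m(D_s),$$
where $c_1$ depends only on $\mathcal Q$. Choose $\theta\in(0,1)$ with $q:=(1+c_1\theta)/(1+\delta)<1$. Iteration gives $m(D_{\theta^ks})\le q^km(D_s)$. By (4.4), the claim holds with $\gamma_0=\log q/\log\theta$.

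Together with (M2), this completes the proof of (i).

**Claim 4.3.** *Assertion (ii) holds.*

*Proof.* Let $\gamma_*$ be the infimum of the degrees in question. Claim 4.2 gives $\gamma_*\ge\gamma_0$.

Away from the origin, the derivative of $x\mapsto\|x\|^{\varepsilon}x$ is a positive multiple of $I+\varepsilon xx^T/\|x\|^2$. Since $\mathcal Q$ is compact, this mapping is $\mathcal Q$-monotone for small $|\varepsilon|$. Taking $\varepsilon<0$ gives $\gamma_*<1$.

Take homogeneous $\mathcal Q$-monotone mappings with degrees tending to $\gamma_*$ and with $\omega(0,1)=1$. By Claim 4.2 they are locally equicontinuous, and a subsequence converges to a nonzero mapping of degree $\gamma_*$. So the infimum is attained, and (4.1) fails for $\gamma>\gamma_*$.

To prove (4.1), let $X$ be the space of continuous mappings $B(0,1)\to\mathbb R^n$ that vanish at $0$, with the supremum norm. Let $P\subseteq X$ be the closed convex cone of $\mathcal Q$-monotone mappings, and put $W=P\cap-P$. An element $l\in W$ satisfies $\langle l(x),y\rangle=-\langle l(y),x\rangle$, so it is linear. In particular, $W$ is finite-dimensional.

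Define $(Ug)(x)=g(x/2)$. Then $UP\subseteq P$, and $U=\frac12I$ on $W$. By Claim 4.2 and the Arzelà–Ascoli theorem, $U$ maps bounded subsets of $P$ to relatively compact sets. Since $P+W=P$, the image of $P$ in $X/W$ is a closed pointed cone, and Lemma 2.2 applies to the induced operator. Let $\rho$ be the number defined there. Claim 4.2 gives $\rho<1$.

We show that $\rho\le2^{-\gamma_*}$. Otherwise $\rho=2^{-\beta}$ with $0<\beta<\gamma_*$, and in particular $\rho>\frac12$. Lemma 2.2 gives $g\in P\setminus W$ and $l\in W$ with $Ug=\rho g+l$. After adding $l/(\rho-\frac12)$ to $g$, we have $g(x/2)=2^{-\beta}g(x)$. This relation extends $g$ to a continuous $\mathcal Q$-monotone mapping on $\mathbb R^n$. Put
$$\bar g(x)=\int_1^2t^{-\beta}g(tx)\,\frac{dt}t.$$
The function $t\mapsto t^{-\beta}g(tx)$ is unchanged when $t$ is doubled. Hence $\bar g$ is homogeneous of degree $\beta$, and it is clearly $\mathcal Q$-monotone. As $\beta<\gamma_*$, we must have $\bar g=0$. The continuous nonnegative functions
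$$t\mapsto\langle Q(g(tx)-g(ty)),x-y\rangle$$
then vanish on $[1,2]$. Taking $t=1$ gives $g\in W$, a contradiction.

Now let $0<\gamma<\gamma_*$ and $\lambda=2^{-\gamma}$, so that $\lambda>\max\{\rho,\frac12\}$. There is $c_2$ such that, for every $g\in P$ with $\|g\|\le1$, we can write
$$U^kg=l_k+g_k,\qquad l_k\in W,\quad l_0=0,\quad\|g_k\|\le c_2\lambda^k.$$
From $l_{k+1}=\frac12l_k+Ug_k-g_{k+1}$ we get $\|l_{k+1}\|\le\frac12\|l_k\|+2c_2\lambda^k$. By induction, $\|l_k\|\le2c_2\lambda^k/(\lambda-\frac12)$. Therefore
$$\omega_g(0,2^{-k})=\|U^kg\|\le c_3\,2^{-k\gamma}.$$
Translation and scaling give (4.1).

**Claim 4.4.** *If $\mathcal Q$ has no nontrivial proper invariant subspace, then (4.2) holds for some $\kappa$.*

*Proof.* Suppose not, and let $O$ be the open ball of radius $2$ about $0$. After translation and scaling, there are $\mathcal Q$-monotone mappings $g_k$ on $O$ and points $a_k,b_k$ with
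$$g_k(0)=0,\qquad\|a_k\|\le\|b_k\|=1,\qquad\|g_k(a_k)\|=1,\qquad g_k(b_k)\to0.$$
Let $J_k$ be the resolvent of a maximal monotone extension of $g_k$. By (i) and (M3), the extension agrees with $g_k$ on $O$.

Along a subsequence, $a_k\to a$, $b_k\to b$, $g_k(a_k)\to v$, and $J_k$ converges locally uniformly to a firmly nonexpansive mapping $J$. We have $J0=0$, $Jb=b$ and $J(a+v)=a$. If $Jz,Jz'\in O$, then $z-J_kz=g_k(J_kz)$ for large $k$, and likewise for $z'$. Hence, for such $z,z'$,
$$\langle Q((z-Jz)-(z'-Jz')),Jz-Jz'\rangle\ge0,\quad\forall Q\in\mathcal Q.\tag{4.6}$$

The set $D=\operatorname{Fix}(J)$ is closed and convex. Let $x\in D\cap O$, let $y\in D$ be near $x$, and put $w=x+\Lambda_Q(y-x)$, $u=Jw$ and $d=w-u$. Since $\|u-x\|\le\|y-x\|$, we have $u\in O$. By (4.6),
$$\langle d,u-y\rangle\ge0,\qquad\langle Qd,u-x\rangle\ge0.$$
As $(I+Q)w=y+Qx$, the sum of these inequalities is $-\langle d,(I+Q)d\rangle\ge0$. So $d=0$, and (4.3) holds.

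By Claim 4.1, $\operatorname{span}(D-D)$ is invariant. It contains $b\neq0$, so it is $\mathbb R^n$. The same claim shows that $O$ misses the boundary of $D$, and hence $O\subseteq D$. Now apply (4.6) with $Q=I$, $z=a+v$ and $z'=a+v/2\in O$. It gives $-\frac12\|v\|^2\ge0$, although $\|v\|=1$.

This completes the proof of Theorem 4.1. ∎

**Lemma 4.1.** *Let $\mathcal Q$ be as in Theorem 4.1(ii), and let $M$ be maximal monotone and $\mathcal Q$-monotone. Then $\operatorname{dom}M$ is an affine subspace whose direction space $E$ is invariant under $\mathcal Q$. Moreover,*
$$Mx=a(x)+E^\perp,\quad x\in\operatorname{dom}M,$$
*where $a:\operatorname{dom}M\to E$ is $\gamma$-Hölder on bounded sets for every $\gamma\in(0,\gamma_*)$.*

*Proof.* By Lemma 3.1 and Claim 4.1, $\overline{\operatorname{dom}M}$ is affine with an invariant direction space $E$. By (M2), it equals $\operatorname{dom}M$. Maximality gives $Mx+E^\perp=Mx$.

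Choose any selection $a(x)\in Mx\cap E$, and let $\pi$ be the metric projection onto $\operatorname{dom}M$. Since $QE\subseteq E$, the mapping $a\circ\pi$ is $\mathcal Q$-monotone on $\mathbb R^n$. By Theorem 4.1 it is $\gamma$-Hölder on bounded sets. Thus every selection is continuous. If $E\neq\{0\}$, two such selections cannot differ at exactly one point, so $Mx\cap E$ is a singleton. The case $E=\{0\}$ is trivial. ∎

We return to the MVVIP, now with $\Theta$ symmetric. Fix $\eta\in\Sigma$ and use $\eta\circ\Theta$ as the inner product of $\mathbb R^n$. Then $\mathcal Q=\{Q_\xi\}$ is a compact set of symmetric positive definite matrices containing $I$. Its common eigenvectors are the *common principal axes* of the inner products $\xi\circ\Theta$.

**Theorem 4.2.** *Let $H=\mathbb R^n$, let $\Theta$ be symmetric, and let $r>0$.*

(I) *Suppose that there is no common principal axis, and let $0<\gamma<\gamma_*$. Every MVVIP that satisfies Assumption 3.1 and has a resolvent has the following properties.*

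* (i) *$K$ is an affine subspace. There is a locally $\gamma$-Hölder mapping $a:K\to\mathbb R^n$ such that, for all $x\in K$ and $\xi\in\Sigma$, the function $\xi F(x,\cdot)$ is differentiable along $K$ at $x$, with derivative $\xi\Theta(a(x),\cdot)$.*
* (ii) *$\Gamma\ne\emptyset$ if and only if $\inf_z\|z-T_rz\|=0$. In that case $\Gamma$ is an affine subspace, and for some $c$,*
$$\operatorname{dist}(z,\Gamma)\le c\,\|z-T_rz\|^\gamma\quad\text{whenever }\|z-T_rz\|\le1.\tag{4.7}$$
* (iii) *If $\Gamma\ne\emptyset$, every sequence $x^{k+1}=T_rx^k$ converges to some $\bar x\in\Gamma$, and*
$$\|x^k-\bar x\|=O\big(k^{-\gamma/(2-2\gamma)}\big).$$

*For one such problem, which is solvable, (4.7) fails for every exponent greater than $\gamma_*$.*

(II) *Suppose that there is a common principal axis. For every positive sequence $\varepsilon_k\to0$ there is an MVVIP with compact $K$, with a resolvent and with $\Gamma=\{0\}$, for which some sequence $x^{k+1}=T_rx^k$ satisfies $\|x^k\|\ge\varepsilon_k$ for all $k$.*

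*Proof.* (I) The operator $M$ of Theorem 3.1 is maximal monotone and $\mathcal Q$-monotone. By Lemma 4.1, $K=\operatorname{dom}M$ is affine and $G_\xi x=Q_\xi a(x)+E^\perp$. This set is the subdifferential at $x$ of the convex function $\xi F(x,\cdot)$ on $K$. It is a singleton modulo $E^\perp$, which proves (i).

Since the matrices in $\mathcal Q$ are symmetric, Lemma 4.1 also applies to $M^{-1}$. Thus $\operatorname{ran}M$ is an affine subspace, and in particular it is closed. As $\operatorname{ran}(I-T_r)=r\operatorname{ran}M$, the first assertion of (ii) follows.

Let $\Gamma\neq\emptyset$. Then $V=\operatorname{ran}M$ is a linear subspace, and $M^{-1}v=b(v)+V^\perp$, where $b:V\to V$ is $\gamma$-Hölder on bounded sets. In particular, $\Gamma=b(0)+V^\perp$. With $v=(z-T_rz)/r$ we have $T_rz\in M^{-1}v$. Hence
$$\operatorname{dist}(z,\Gamma)\le r\|v\|+\|b(v)-b(0)\|,$$
which gives (4.7).

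Put $d_k=\operatorname{dist}(x^k,\Gamma)$. Firm nonexpansiveness gives Fejér monotonicity and
$$d_{k+1}^2\le d_k^2-\|x^k-x^{k+1}\|^2.$$
So $\|x^k-x^{k+1}\|\le1$ for large $k$, and then (4.7) yields $d_{k+1}^2\le d_k^2-(d_k/c)^{2/\gamma}$. Lemma 2.3 proves (iii).

For sharpness, let $g\neq0$ be $\mathcal Q$-monotone and homogeneous of degree $\gamma_*$. It is continuous, so $M=g^{-1}$ is maximal monotone. Write $M=a+E^\perp$ as in Lemma 4.1, and take $K=\operatorname{dom}M$, $\psi=0$ and $\langle Ax,h\rangle=\Theta(a(x),h)$. Assumption 3.1 holds and $G_\xi=Q_\xi M$. So this problem has a resolvent, and $\Gamma=\{0\}$. Choose a unit vector $u$ with $g(u)\neq0$, and put $z_t=g(tu)+rtu$. Then $\|z_t-T_rz_t\|=rt$, whereas $\|z_t\|\sim t^{\gamma_*}\|g(u)\|$ as $t\downarrow0$.

(II) Let $w$ be a unit common eigenvector. The sequence
$$t_k=2^{-k}+\sup_{j\ge0}\varepsilon_j\max\Big\{0,\,2-\frac k{j+1}\Big\},\qquad k\ge0,$$
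is convex, decreases strictly to $0$, and satisfies $t_k\ge\varepsilon_k$. Hence there is a continuous nondecreasing function $\varphi$ on $[0,t_0]$ with $\varphi(0)=0$ and $r\varphi(t_k)=t_{k-1}-t_k$ for $k\ge1$.

Take $K=[0,t_0]w$, $\psi=0$ and $\langle A(tw),h\rangle=\varphi(t)\Theta(w,h)$. Assumption 3.1 holds and $K$ is $\mathcal Q$-convex, so the problem has a resolvent by Theorem 3.1(d). Since $\varphi>0$ on $(0,t_0]$, we have $\Gamma=\{0\}$. Finally, $T_r(t_{k-1}w)=t_kw$ for all $k\geq1$. ∎

The same argument applies to nonexpansive mappings.

**Corollary 4.1.** *Let $\mathcal Q$ be as in Theorem 4.1(ii). Let $T:\mathbb R^n\to\mathbb R^n$ be nonexpansive for each of the norms $\langle Qx,x\rangle^{1/2}$, $Q\in\mathcal Q$, and suppose that $\inf_x\|x-Tx\|=0$. Then $\operatorname{Fix}(T)$ is a nonempty affine subspace. For each $\gamma\in(0,\gamma_*)$ there is $c$ such that*
$$\operatorname{dist}(x,\operatorname{Fix}(T))\le c\|x-Tx\|^\gamma\quad\text{whenever }\|x-Tx\|\le1.$$

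*Proof.* The mapping $I-T$ is continuous and $\mathcal Q$-monotone. Apply Lemma 4.1 to its inverse. ∎

The next corollary returns to the class studied by Kovalev [11] and shows how $\gamma_*$ can be computed.

**Corollary 4.2.** *Let $n\ge2$ and $0<\delta<1$. Mappings on open subsets of $\mathbb R^n$ that satisfy*
$$\langle g(x)-g(y),x-y\rangle\ge\delta\|g(x)-g(y)\|\,\|x-y\|$$
*obey (4.1) and (4.2), with critical exponent*
$$\gamma_*=\frac{1-\sqrt{1-\delta^2}}{1+\sqrt{1-\delta^2}}.$$

*Proof.* These are exactly the $\mathcal Q$-monotone mappings for $\mathcal Q=\{I+\delta S:S=S^T,\ \|S\|\le1\}$. Let $g\neq0$ be one of them, homogeneous of degree $\beta$. The average of $R^Tg(Rx)$ over all orthogonal $R$ belongs to the same class. It equals $c\|x\|^{\beta-1}x$, where $c>0$ is the spherical average of $\langle g(u),u\rangle$. The derivative of this radial mapping is symmetric, with eigenvalues in the ratio $\beta:1$. By the Kantorovich inequality, the mapping belongs to the class if and only if $2\sqrt\beta/(1+\beta)\ge\delta$. The least such $\beta$ is the stated number. ∎

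**Remark 4.1.** If $n\ge 2$, $Q_1$ is diagonal with distinct entries and $Q_2$ has no zero entry, then $\{I,Q_1,Q_2\}$ has no nontrivial proper invariant subspace. So case (I) of Theorem 4.2 is generic for $Y=\mathbb R^3$ with $C=\mathbb R^3_+$, whereas $\dim Y\le2$ always gives case (II).

The mappings of Theorem 4.1 need not be $\delta$-monotone. On $\mathbb C^2=\mathbb R^4$, let $\mathcal Q$ consist of $I$ and the matrices $I+\frac12\sigma_j$, where $\sigma_1,\sigma_2,\sigma_3$ are the Pauli matrices. This family has no nontrivial proper real invariant subspace. The mapping $x\mapsto ix$ is $\mathcal Q$-monotone, but it is not $\delta$-monotone for any $\delta>0$ and any inner product, since its eigenvalues are purely imaginary.

**Remark 4.2.** We have not decided whether (4.1) and (4.7) hold at the endpoint $\gamma=\gamma_*$, and we do not claim that the exponent in Theorem 4.2(I)(iii) is optimal. That rate cannot in general be improved to a linear one. Indeed, for $K=\mathbb R^n$ and $a(x)=\|x\|^\varepsilon x$ with small $\varepsilon>0$, the iterates decay like $k^{-1/\varepsilon}$.
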